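# Semialgebraic Neural Networks: From semialgebraic to Borel functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Semialgebraic Neural Network (SANN) is evaluated by integrating an ODE whose right-hand side is assembled from piecewise polynomials. Mis, Lassas and de Hoop introduced the architecture, and their main theorem states that its exact solutions represent every bounded semialgebraic function. We determine the whole range: the representable functions are precisely the bounded Borel functions. Moreover, in given dimensions, one fixed network with two auxiliary variables represents every Borel map into the unit cube, and only a single real weight depends on the map. For semialgebraic targets we show that no auxiliary variable is needed and that the Euler scheme can be made to converge to any prescribed order, uniformly on the whole input space, including at discontinuities.

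## 1 Introduction

Networks defined by differential equations can represent exactly some functions that ReLU networks only approximate. The SANNs of Mis, Lassas and de Hoop [1] are an example. Their main theorem [1, Section 4.2] says that each bounded semialgebraic $F:\mathbb R^m\to\mathbb R^n$ is the time-one output of a SANN with one auxiliary variable. The network is built from the polynomials describing $F$, and no convergence rate is given for its discretization. The theorem also gives only one inclusion, since even linear ODEs have transcendental solutions. This raises the question we study: which functions can a SANN represent?

We show that the answer is the class of bounded Borel functions. A Borel function can be encoded by a countable tree in which each input $x$ selects exactly one infinite branch, and that branch determines $F(x)$. We store the tree in the digits of one weight. We then build an ODE that works in rounds, each of which tests a node against $x$ and moves to its parent. Every solution starting at the origin is forced to perform infinitely many rounds, at times accumulating at the *initial* time. Solutions therefore correspond to infinite branches. So there is exactly one solution, and it arrives at the root carrying the value $F(x)$.

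### 1.1 Related work

**Semialgebraic machine learning.** The closest work is [1]. We take from it the architecture and the use of a matrix $gI$ to switch a vector field off on a closed set. Our proofs do not use its homotopy argument. Nor do they use the Pierce–Birkhoff conjecture discussed there, to which Lai, Lim and Ren [2] have given a counterexample.

**Computation with discontinuous ODEs.** Asarin and Maler [3] used infinitely many switches in finite time to recognize arithmetical sets. Bournez [4] showed that piecewise constant systems recognize exactly a level of the hyperarithmetical hierarchy that depends on the dimension. Bournez and Ouazzani [5] and Bournez and Gozzi [6] relate ODEs to transfinite computation, with right-hand sides that need not be semialgebraic. Here a single semialgebraic system with three state variables reaches every Borel level. Sign feedback and switching times accumulating at the initial time are classical [7]. Updating one register while holding another fixed follows Branicky [8].

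**Universal formulas.** Storing a table in a real weight is an established device [9]. Fixed formulas involving sines, and fixed polynomial ODEs, can *approximate* all continuous functions [10, 11, 12]. Our representation is exact and includes discontinuous targets.

### 1.2 Our contribution

**Exact characterization of the range:** With two or more auxiliary variables, SANNs represent exactly the bounded Borel functions (Corollary 8). The class cannot be enlarged.

**A universal network:** The network can be chosen independently of the target, apart from one scalar weight and the output scale (Theorem 7).

**A sharper theorem for semialgebraic functions:** Under the hypothesis of [1], we remove the auxiliary variable and prove a uniform Euler error bound of any prescribed order. Its constants do not depend on the polynomials describing $F$ (Theorem 3).

All our matrices $M$ are scalar multiples of the identity. This answers a question in the discussion section of [1]: requiring the network to output $LU$ factors of $M$ loses no expressivity.

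## 2 Background

### 2.1 Inf-sup definable piecewise polynomials

A function is *ISD* if it is obtained from real polynomials by finitely many maxima and minima. A vector or matrix is ISD if its entries are. Sums and products of ISD functions are ISD [13].

### 2.2 Semialgebraic geometry

We use the following facts from [14, Chapter 2], together with the Tarski–Seidenberg theorem.

- **(S1)** An open semialgebraic set is a finite union of sets $\{P_1>0,\dots,P_l>0\}$, with the $P_i$ polynomials.
- **(S2)** The domain of a semialgebraic function has a finite semialgebraic partition such that the function is continuous on each piece.
- **(S3)** A nonempty semialgebraic set $S$ satisfies $\dim\overline S=\dim S$ and $\dim(\overline S\setminus S)<\dim S$.
- **(S4)** A continuous semialgebraic function on a relatively closed semialgebraic subset of an open semialgebraic set $\Omega$ has a continuous semialgebraic extension to $\Omega$.

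### 2.3 Borel sets

We need two results of descriptive set theory [15, Theorems 13.7 and 14.12].

- **(B1)** (Lusin–Souslin) Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.
- **(B2)** A map between Polish spaces is Borel if and only if its graph is Borel.

## 3 Semialgebraic Neural Networks

### 3.1 SANN architecture

As in [1], $\mathrm{ISDnet}(m,n,k)$ consists of the ISD maps $\mathcal N=(M,b)$ of $(x,z,s)\in\mathbb R^m\times\mathbb R^{n+k}\times\mathbb R$, where $M$ is a square matrix and $b$ a vector of size $n+k$. Fix $c_{\max}>0$. Where $M$ is invertible, let $v$ be $M^{-1}b$ with its entries clamped to $[-c_{\max},c_{\max}]$. Elsewhere let $v=0$. The SANN equation is

$$\dot z=v(x,z,s),\qquad z(0)=0. \tag{1}$$

Its Euler scheme is $z_0=0$, $z_{j+1}=z_j+N^{-1}v(x,z_j,j/N)$.

A *solution* is an absolutely continuous path satisfying the equation almost everywhere. An initial value problem is *uniquely solvable* if it has a solution on $[0,1]$ and every solution on any $[0,S]$, $0<S\le1$, is a restriction of that one.

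We say that $\mathcal N$ *represents* $F$ if, for every $x$, problem (1) is uniquely solvable and the first $n$ coordinates of $z(1)$ equal $F(x)$. This is the relation $\mathrm{SANN}^{lim}(\mathcal N,\cdot,c_{\max})=F$ of [1], whose expressivity theorems also concern the exact solution. We have made uniqueness an explicit requirement.

### 3.2 Piecewise rational fields

Call a bounded map $v$ *admissible* if there are finitely many disjoint open semialgebraic sets $U_i$ such that $v=0$ off their union and $v=P_i/Q_i$ on $U_i$. Here $P_i$ is a vector of polynomials and $Q_i$ is a polynomial with no zero in $U_i$. Parameters count among the variables.

**Lemma 1.** *Every admissible field is the right-hand side of a SANN with $M=gI$, for any $c_{\max}\ge\sup\|v\|_\infty$.*

*Proof.* By (S1), $U_i=\bigcup_j\bigcap_l\{P_{ijl}>0\}$. The ISD function $g_i=\max(0,\max_j\min_lP_{ijl})$ is positive on $U_i$ and zero elsewhere. Take $g=\sum_ig_iQ_i^2$ and $b=\sum_ig_iQ_iP_i$. ∎

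The *concatenation* of fields $v_1,\dots,v_L$ equals $Lv_i(x,z,Ls-i+1)$ for $(i-1)/L<s<i/L$, and zero at all other times. It runs the fields one after another. It is admissible if they are, and uniquely solvable if each successive problem is.

## 4 Expressivity of SANNs

We treat semialgebraic targets first, then use that construction as an assignment instruction inside the universal network. Full proofs are in Appendices A and B.

### 4.1 Semialgebraic functions

Sign feedback drives a variable to a continuous target in finite time. To handle discontinuities we overwrite the variable several times, each time for a smaller open set of inputs.

**Lemma 2.** *Let $f:\mathbb R^d\to[-1,1]$ be semialgebraic. There is an admissible scalar field $v(\xi,y,s)$ such that, for every $\xi$ and every $y(0)\in[-1,1]$, the problem $\dot y=v$ is uniquely solvable, its solution stays in $[-1,1]$, and $y(1)=f(\xi)$.*

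Letting the speed decay at the end of each overwrite gives an error bound.

**Theorem 3.** *Let $F:\mathbb R^m\to[-1,1]^n$ be semialgebraic, possibly discontinuous. Let $r\ge1$ be an integer and $L=n(m+1)$. Some $\mathcal N\in\mathrm{ISDnet}(m,n,0)$ with $M=gI$ and $c_{\max}=4rL$ represents $F$, and its Euler scheme satisfies*

$$\sup_{x\in\mathbb R^m}\|z_N(x)-F(x)\|_\infty\le2\Big(\frac{2rL}{N}\Big)^r\qquad\text{for all }N\ge4rL.$$

### 4.2 Borel functions

Write $\xi=(\theta,x,a)\in\Xi:=\mathbb R\times\mathbb R^m\times(0,1)$. Call $f:\Xi\to[-1,1]$ *programmable* if there is an admissible planar field $V(\xi,p,q,s)$ with the following property. For every $\xi\in\Xi$ and every initial value in $[-1,1]^2$, the problem is uniquely solvable, and its solution stays in $[-1,1]^2$ and ends at $(f(\xi),0)$.

**Lemma 4.** *The constant $1$ is programmable. If $f$ is programmable, so are:*

*(a) $\Psi(\xi,f(\xi))$, for semialgebraic $\Psi$, provided this function takes values in $[-1,1]$;*

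*(b) $f(\xi)\sin\int_0^1w(\xi,s)\,ds$, for rational $w$ whose denominator has no zero in $\Xi\times[0,1]$.*

A *return map* is a programmable $R:\Xi\to[0,1)$ such that at each point either $R=0$ or $R>8a$. For fixed $(\theta,x)$, a *chain* is a sequence $(a_i)_{i\ge0}$ in $(0,1)$ with $R(\theta,x,a_{i+1})=a_i$ for all $i$. Chains decrease to zero. We say that $R$ *selects* $\eta$ at $(\theta,x)$ if there is a chain with $a_0=\eta$ of which every chain is a tail.

**Proposition 5.** *For every return map $R$ there is an admissible field $v(\theta,x,z,s)$, $z\in\mathbb R^3$, with the following property. If $R$ selects $\eta\in[\frac14,\frac12]$ at $(\theta,x)$, then $\dot z=v$, $z(0)=0$ is uniquely solvable and $z(1)=(\eta,0,0)$.*

**Proposition 6.** *For each $m\ge1$ there is a return map $R$ with the following property. For every Borel $f:\mathbb R^m\to[\frac14,\frac12]$ there is $\theta\in[0,1]$ such that $R$ selects $f(x)$ at $(\theta,x)$ for all $x$.*

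Together these give the main result.

**Theorem 7.** *For all $m,n\ge1$ there are $c_{\max}>0$ and ISD functions $g,b$ of $(\theta,x,z,s)\in\mathbb R\times\mathbb R^m\times\mathbb R^{n+2}\times\mathbb R$ with the following property. Every Borel $F:\mathbb R^m\to[-1,1]^n$ is represented by*

$$\mathcal N_\theta=\big(g(\theta,\cdot)I,\;b(\theta,\cdot)\big)\in\mathrm{ISDnet}(m,n,2)$$

*for some $\theta\in[0,1]$.*

*Proof.* Take $R$ from Proposition 6 in input dimension $m+1$, and $v$ from Proposition 5. Neither depends on $F$. Choose $\theta$ for the Borel function equal to $(3+F_i(x))/8$ at $(x,i)$, $i=1,\dots,n$, and to $3/8$ elsewhere.

Write $z=(y,t_1,t_2)$. On the coordinates $\zeta=(y_i,t_1,t_2)$, the field $8v(\theta,(x,i),\zeta/8,s)$ leads from the origin to $(3+F_i(x),0,0)$. The constant field $(-3,0,0)$ then leads to $(F_i(x),0,0)$. Concatenate these $2n$ fields, giving unused coordinates zero velocity, and apply Lemma 1. ∎

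**Corollary 8.** *Let $k\ge2$. A function $F:\mathbb R^m\to\mathbb R^n$ is represented by some $\mathcal N\in\mathrm{ISDnet}(m,n,k)$ and some $c_{\max}$ if and only if it is bounded and Borel.*

*Proof.* For sufficiency, rescale $z$ in Theorem 7 and add idle coordinates.

Conversely, suppose $\mathcal N$ represents $F$. Then $\|F(x)\|_\infty\le c_{\max}$. Consider the pairs $(x,z)\in\mathbb R^m\times C([0,1],\mathbb R^{n+k})$ such that

$$z(s)=\int_0^sv(x,z(\tau),\tau)\,d\tau\qquad\text{for all rational }s\in[0,1].$$

Since $v$ is bounded and Borel, these pairs form a Borel set. By unique solvability it is the graph of the solution map. That map is Borel by (B2), and hence so is $F$. ∎

*Remark.* Theorem 7 concerns exact solutions, and it cannot hold for limits of the Euler scheme. Each Euler output is semialgebraic, hence of Baire class at most one, so a pointwise limit has class at most two. In Theorem 3 the exact solution and the Euler limit agree. Also, for values of $\theta$ other than those we construct, (1) may have several solutions or none.

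## 5 Example: A root with a jump

Let $F(x)=\sqrt x$ on $(0,1)$ and $F=0$ elsewhere. One overwrite suffices. With $e(x)=\max(0,x(1-x))$, take $c_{\max}=4r$ and

$$M=e(x)\,\big|x-y|y|\big|,\qquad b=4r(1-s)^{r-1}e(x)\,(x-y|y|).$$

The estimate of Appendix A.2 applies with $L=1$. For $r=10$ and $N=200$, it bounds the error in exact arithmetic by $2\cdot10^{-10}$ at every real $x$.

## 6 Discussion and future work

The universal network needs an exact real weight, so Theorem 7 does not provide a training method. It shows that any preference of SANNs for semialgebraic functions must come from discretization or from restrictions on the network, because the ODE alone imposes none. Theorem 3 is the result relevant to computation.

Two questions remain open here. We do not know whether Corollary 8 holds with $k=1$. We also have not characterized the functions that are limits of the Euler scheme of a fixed network.

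## 7 Conclusion

The range of the SANN equation is the class of bounded Borel functions, and up to scale a one-parameter family of networks exhausts it. Bounded semialgebraic functions need no auxiliary variables and can be evaluated with uniform error of any prescribed order.

## References

1. S. D. Mis, M. Lassas, M. V. de Hoop. Semialgebraic Neural Networks: From roots to representations. ICLR 2025; arXiv:2501.01564.
2. Z. Lai, L.-H. Lim, J. Ren. Pierce–Birkhoff conjecture is false. arXiv:2609.10420.
3. E. Asarin, O. Maler. Achilles and the Tortoise climbing up the arithmetical hierarchy. *J. Comput. System Sci.* 57, 1998.
4. O. Bournez. Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy. *Theoret. Comput. Sci.* 210, 1999.
5. O. Bournez, S. Ouazzani. Continuous ordinary differential equations and transfinite computations. arXiv:1902.07245.
6. O. Bournez, R. Gozzi. Solvable initial value problems ruled by discontinuous ordinary differential equations. arXiv:2405.00165.
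7. A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.
8. M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.* 138, 1995.
9. H. T. Siegelmann, E. D. Sontag. Analog computation via neural networks. *Theoret. Comput. Sci.* 131, 1994.
10. M. Boshernitzan. Universal formulae and universal differential equations. *Ann. of Math.* 124, 1986.
11. D. Yarotsky. Structure of universal formulas. arXiv:2311.03910.
12. O. Bournez, A. Pouly. A universal ordinary differential equation. arXiv:1702.08328.
13. M. Henriksen, J. R. Isbell. Lattice-ordered rings and function rings. *Pacific J. Math.* 12, 1962.
14. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
15. A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

## Appendix A. Expressivity proofs: semialgebraic functions

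### A.1 Proof of Lemma 2

We construct closed semialgebraic sets

$$\mathbb R^d=X_d\supset X_{d-1}\supset\dots\supset X_{-1}=\emptyset,\qquad\dim X_i\le i.$$

Given $X_i$, use (S2) to partition it into pieces $S$ on which $f$ is continuous. Let $X_{i-1}$ be the closure of $\bigcup_S(\overline S\setminus S)$. By (S3) its dimension is at most $i-1$. A point of $X_i\setminus X_{i-1}$ lies in the closure of no piece but its own, so the restriction of $f$ to $X_i\setminus X_{i-1}$ is continuous.

By (S4) and clamping, this restriction extends to a continuous semialgebraic $f_i:\Omega_i\to[-1,1]$, where $\Omega_i=\mathbb R^d\setminus X_{i-1}$. Fix an integer $r\ge1$ and put

$$v_i(\xi,y,s)=4r(1-s)^{r-1}\operatorname{sign}(f_i(\xi)-y)\qquad(\xi\in\Omega_i,\ 0<s<1),$$

with $\operatorname{sign}0=0$ and $v_i=0$ elsewhere. The sets where the sign is $1$ and $-1$ are open and semialgebraic, so $v_i$ is admissible.

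Let $\xi\in\Omega_i$. Along any solution, $e=|y-f_i(\xi)|$ has derivative $-4r(1-s)^{r-1}$ wherever $e>0$. Hence

$$e(s)=\max\big(0,\;e(0)-4+4(1-s)^r\big).$$

This determines a unique solution, which moves monotonically to $f_i(\xi)$ and stays there. It arrives before time $1$ because $e(0)\le2$.

Concatenate $v_0,\dots,v_d$ in this order. If $\xi\in X_i\setminus X_{i-1}$, then phase $i$ sets $y=f(\xi)$. All later phases have zero velocity, since $\xi\notin\Omega_j$ for $j>i$. ∎

### A.2 Proof of Theorem 3

Concatenate the $m+1$ phases of A.1 for each of the $n$ coordinates. There are $L$ phases and the speed is at most $4rL$, so Lemma 1 gives the representation.

Fix $x$ and a coordinate $y$. In the local time of a phase, the Euler step is $h=L/N\le1/(4r)$. Each update moves $y$ by at most $4rh\le1$ in the direction of a point of $[-1,1]$. Thus $|y|\le2$ throughout.

Consider the last phase for this coordinate with $x\in\Omega_i$. Its target is the correct value, and $y$ does not change afterwards. Let $u_1>\dots>u_l$ be the local times remaining at its grid points. Then $u_1\ge1-h$, $u_{j+1}=u_j-h$ and $0<u_l\le h$. Put $\delta_j=4rhu_j^{r-1}$.

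The distances to the target satisfy $e_1\le3$ and $e_{j+1}\le\max(e_j-\delta_j,\delta_j)$. By induction,

$$e_{l+1}\le\max\Big(3-\sum_i\delta_i,\ \max_j\Big(\delta_j-\sum_{i>j}\delta_i\Big)\Big).$$

Comparison with the integral of $4ru^{r-1}$ gives $\sum_{i\ge j}\delta_i\ge4u_j^r$. In particular $\sum_i\delta_i\ge4(1-rh)\ge3$, so the first term is nonpositive.

If $u_j\ge2rh$, then $4u_j^r\ge2\delta_j$, so the term with index $j$ is nonpositive. Otherwise that term is at most $\delta_j\le2(2rh)^r$. ∎

## Appendix B. Expressivity proofs: Borel functions

### B.1 Proof of Lemma 4

Hold one of $p,q$ fixed and regard it as a parameter. Lemma 2 then assigns to the other any $[-1,1]$-valued semialgebraic function of $\xi$ and the fixed register. The assignments $p:=1$, $q:=0$ give the constant $1$.

For (a), clamp $\Psi$ to $[-1,1]$. Follow the field for $f$ by $q:=\Psi(\xi,p)$, $p:=q$, $q:=0$.

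For (b), let $\omega=\int_0^1w\,ds$ and $\mu(\xi)=(1+\max_{0\le s\le1}|w(\xi,s)|)^{-1}$. The function $\mu$ is continuous and semialgebraic. By (a) we can reach $(\mu f,0)$. Next use the field $w(\xi,s)(-q,p)$ on

$$\{\xi\in\Xi,\ 0<s<1,\ p^2+q^2<4\mu(\xi)^2\},$$

extended by zero. It is bounded by $2$, so it is admissible. Inside the disk the equation is linear and preserves the radius. Its unique solution therefore ends at $\mu f(\cos\omega,\sin\omega)$. Finish with $p:=\operatorname{clamp}(q/\mu,-1,1)$ and $q:=0$. ∎

### B.2 Proof of Proposition 5

Put $T=2a+R/8$ where $R>0$, and $T=0$ elsewhere. Then $0\le T<3/8$, so $T$ is programmable by Lemma 4(a). Let $V$ be its field. With state $z=(a,p,q)$, define $v$ by the table, and set $v=0$ elsewhere.

| Region | Conditions | Velocity |
|---|---|---|
| $\mathsf W$ (work) | $0<a<s<2a$, $\ \lvert p\rvert<2a$, $\ \lvert q\rvert<2a$ | $\big(0,\,V(\theta,x,a,\frac pa,\frac qa,\frac sa-1)\big)$ |
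| $\mathsf L$ (lift) | $0<2a<s$, $\ as<p$, $\ a+q>s/4$ | $(0,0,8)$ |
| $\mathsf C$ (catch up) | $0<a<q$, $\ 0<p<as$, $\ s+\frac{q-a}8<\frac q2$ | $(8,0,0)$ |
| $\mathsf Z$ (near zero) | $\lvert a\rvert+\lvert p\rvert+\lvert q\rvert<s/4$ | $(0,-1,0)$ |

The regions are open and semialgebraic. They are disjoint: note that $q>2s$ in $\mathsf C$, whereas $q<2s$ in $\mathsf W$. Thus $v$ is admissible. Along any solution, $a$ is nondecreasing and changes only in $\mathsf C$.

Fix $(\theta,x)$ and suppress it from the notation. A time $\gamma\in(0,1)$ is a *checkpoint* of a solution if

$$a(\gamma)=q(\gamma)=\gamma,\qquad|p(\gamma)|\le\gamma.$$

Steps 1–4 describe what every solution must do, for as long as it is defined within $[0,1]$.

**Step 1. A solution that is in $\mathsf C$ with $q=\gamma<1$ keeps $q=\gamma$ until time $\gamma$, which is a checkpoint.**

In $\mathsf C$ the quantities $p$, $q$ and $s+(q-a)/8$ are constant. So $a$ grows at rate $8$ until $a=\gamma$, at a time $s_1<\gamma/2$. On $[s_1,\gamma]$ we have $a\ge\gamma\ge s$, which excludes $\mathsf W$, $\mathsf L$ and $\mathsf Z$. Hence $q=\gamma\le a$, which excludes $\mathsf C$, and the state rests. The bound $0<p<\gamma$ is inherited from $\mathsf C$.

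**Step 2. After a checkpoint $\gamma$, we have $a=\gamma$ on $[\gamma,2\gamma]$ and $z(2\gamma)=(\gamma,\gamma T(\gamma),0)$.**

While $|p|,|q|<2\gamma$, the state cannot be in $\mathsf C$. So $a=\gamma$, and the state is in $\mathsf W$ for $\gamma<s<2\gamma$. The pair $(p,q)/\gamma$ then solves the equation of $V$ in the time $s/\gamma-1$. That solution is unique and stays in $[-1,1]^2$. By continuity, this description holds on the whole interval.

**Step 3. If $R(\gamma)=\gamma'>0$, the continuation from $z(2\gamma)=(\gamma,\gamma T(\gamma),0)$ is unique up to time $\gamma'$, which is the next checkpoint.**

The inequalities $as<p$ and $a+q>s/4$ hold at $s=2\gamma$. While they hold, they exclude $\mathsf C$. So $a=\gamma$, the state is in $\mathsf L$ for $s>2\gamma$, and

$$z(s)=\big(\gamma,\ \gamma T(\gamma),\ 8(s-2\gamma)\big).$$

Along this path both inequalities persist for $s<T(\gamma)$. At $s=T(\gamma)$ we have $q=\gamma'$.

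Just after that time, $s>2a$ and $a+q>s/4$ exclude $\mathsf W$ and $\mathsf Z$. So $p$ is constant, and $as>p$ because $a\ge\gamma$. Also

$$T(\gamma)+\frac{\gamma'-\gamma}8<2\gamma+\frac{\gamma'}4<\frac{\gamma'}2.$$

The solution therefore enters $\mathsf C$ immediately, with $q=\gamma'$, and Step 1 applies. At every time in $(\gamma,\gamma')$, either $a=\gamma<s$ or $q=\gamma'>s$. So there is no checkpoint in between.

**Step 4. If $R(\gamma)=0$, there is no later checkpoint. If also $\gamma\ge1/4$, the state rests at $(\gamma,0,0)$ from time $2\gamma$ on.**

From time $2\gamma$, while $q<a$, the state is outside $\mathsf C$. So $a=\gamma$, which excludes $\mathsf W$. Then $p\le0$, which excludes $\mathsf L$, and so $q=0$. By continuity $q<a$ persists. If $\gamma\ge1/4$, then $\mathsf Z$ is also excluded for $s\le1$.

**Existence.** Let $(a_i)$ be the selected chain, with $a_0=\eta$. Since $8a_0>1$, we have $R(a_0)=0$. For $i\ge1$, the paths described in Steps 3, 1 and 2 form a solution on $[2a_i,2a_{i-1}]$ from $(a_i,a_iT(a_i),0)$ to $(a_{i-1},a_{i-1}T(a_{i-1}),0)$. Join these paths and rest on $[2a_0,1]$. The result has bounded speed and tends to $0$ as $s\downarrow0$. It is therefore a solution with $z(0)=0$ and $z(1)=(\eta,0,0)$.

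**Uniqueness.** Let $z$ be any solution on $[0,S]$ with $z(0)=0$. We claim that it visits $\mathsf C$ at arbitrarily small times.

Otherwise $a=0$ on some initial interval. There $\mathsf W$ and $\mathsf L$ are excluded, so $q=0$ and $p\le0$. Put $e=p+s/4$. Almost everywhere, $\dot e=-3/4$ where $e>0$, and $\dot e=1/4$ where $e\le0$. Thus $e^2$ is nonincreasing, so $e\equiv0$. This contradicts $\dot e=1/4$ and proves the claim.

Since $q(s)\to0$ as $s\to0$, Step 1 yields arbitrarily small checkpoints. By Steps 2–4, any checkpoint $\gamma$ that is not the last is followed next by $R(\gamma)>8\gamma$. The checkpoints, listed in decreasing order, therefore form a chain, which must be a tail of $(a_i)$.

By Step 2, $z$ agrees with the constructed solution at $2a_i$ for all large $i$. By Steps 1–4 they agree at all later times. Letting $i\to\infty$ finishes the proof. ∎

### B.3 Reading a table from one weight

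Let $K=2m+3$, $J=\{K,K^2,K^3,\dots\}$ and $\lambda=\sum_{j\in J}2^{-j-1}$. Define

$$\rho(a)=a^{-K}\sin\big(\pi\log_2\tfrac1a\big),\qquad D_0(a)=-\cos\frac{2\pi\lambda}a,\qquad D_l(a)=\sin\frac{2\pi\theta}{a^l}\quad(1\le l<K).$$

**Lemma 9.** *There are continuous injections $\psi_j:[0,1]\to(2^{-j-1},2^{-j+1})$, $j\ge1$, with pairwise disjoint images $A_j$, such that:*

1. *$\rho\circ\psi_j=\mathrm{id}$, and every $a\in(0,\frac12]$ with $0\le\rho(a)\le1$ lies in some $A_j$.*
2. *There is $j_*$ such that, for $j\ge j_*$ and $a\in A_j$, we have $D_0(a)>\frac12$ if and only if $j\in J$.*
3. *For any numbers $d_{j,l}\in[-1,1]$, indexed by $j\in J$ and $1\le l<K$, there is $\theta\in[0,1]$ with $|D_l-d_{j,l}|\le2\pi(K+1)2^{-j}$ on $A_j$ for all such $j,l$.*

*Proof.* (1) Put $u=\log_2(1/a)$, so that $\rho=2^{Ku}\sin\pi u$ and

$$\frac{d\rho}{du}=2^{Ku}\big(K\ln2\,\sin\pi u+\pi\cos\pi u\big).$$

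On $|u-j|\le2^{-K}$, the first term in parentheses has modulus at most $\pi K2^{-K}\le5\pi/32$. The second has modulus greater than $\pi/2$. So $\rho$ is strictly monotone there. Its endpoint values have opposite signs and modulus at least $2^{Kj-1}2^{1-K}\ge1$. Let $\psi_j$ be the inverse of this branch of $a\mapsto\rho(a)$, restricted to $[0,1]$.

If $u\ge1$ and $|\rho|\le1$, then $2\operatorname{dist}(u,\mathbb Z)\le|\sin\pi u|\le2^{-Ku}$. This proves (1). The same inequality gives $|u-j|\le2^{-Kj}$ on $A_j$, because $Ku\ge Kj-1$ there. Since $|2^t-1|\le|t|$ for $|t|\le1$,

$$|a^{-l}-2^{lj}|\le K2^{-j}\qquad(a\in A_j,\ 1\le l<K). \tag{2}$$

(2) The gaps of $J$ tend to infinity. So, as $j\to\infty$, the fractional part of $2^j\lambda$ is $\frac12+o(1)$ for $j\in J$ and lies in $[0,\frac14+o(1)]$ for $j\notin J$. Apply inequality (2) with $l=1$.

(3) Write $d_{j,l}=\sin2\pi\phi_{j,l}$ with $\phi_{j,l}\in[0,1)$. Put the first $j$ binary digits of $\phi_{j,l}$ in positions $lj+1,\dots,lj+j$ of $\theta$, and zeros in unused positions. The blocks for $j$ fill $(j,Kj]$, so no two blocks overlap. Modulo $1$, the number $2^{lj}\theta$ is within $2^{-j}$ of $\phi_{j,l}$. Apply inequality (2). ∎

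### B.4 Proof of Proposition 6

**The return map.** Let $\sigma(t)=\frac38+\frac{t}{8(1+|t|)}$, a homeomorphism of $\mathbb R$ onto $(\frac14,\frac12)$. Apply it to $x$ coordinatewise and put $X=(\sigma(x),\rho(a))\in\mathbb R^{m+1}$. Define $R=\rho(a)$ if all the following tests hold, and $R=0$ otherwise:

- **(T1)** $8a<\rho(a)<1$;
- **(T2)** $D_0(a)>\frac12$;
- **(T3)** $0<D_{2i-1}(a)<X_i<D_{2i}(a)$ for $i=1,\dots,m+1$.

We check that $R$ is programmable. Lemma 4(b) permits multiplication by each $D_l$, including $D_0=\sin(2\pi\lambda/a-\pi/2)$. It also permits multiplication by $a^K\rho$, because

$$\pi\log_2\frac1a=\frac\pi{\ln2}\int_0^1\frac{1-a}{a+(1-a)s}\,ds.$$

By Lemma 4(a), the indicator of (T1) is programmable.

Suppose $\chi$ is the programmable indicator of a set on which (T1) holds. Then $\chi\rho$ is programmable, and hence so is $\chi a/\rho$, taken to be zero where $\chi=0$. Each remaining test on a single $D_l$ has the form $\kappa D_l\in I(\xi)$, where $I(\xi)\subset(0,\infty)$ is an interval depending semialgebraically on $\xi$. Indeed, take $\kappa=1$ for $l\le2m$. For the last two indices take $\kappa=a/\rho$, with intervals $(0,a)$ and $(a,\infty)$.

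The indicator of $\chi\kappa D_l\in I(\xi)$ is programmable. Since $0\notin I(\xi)$, it equals $\chi$ times the indicator of the new test. After all tests have been imposed, $\chi\rho=R$. Thus $R$ is a return map.

**The tree.** Given $f$, the set $\Gamma=\{(\sigma(x),f(x)):x\in\mathbb R^m\}\subset[\frac14,\frac12]^{m+1}$ is Borel. By (B1) there are a closed $E\subset\mathbb N^{\mathbb N}$ and a continuous bijection $H:E\to\Gamma$.

A *node* is a nonempty finite prefix $\nu$ of an element of $E$. Write $|\nu|$ for its length and $\nu^-$ for $\nu$ with its last entry removed. Let $B_\nu$ be the smallest closed box containing the points $H(\beta)$ with $\beta\in E$ extending $\nu$. Let $O_\nu\subset(\frac18,1)^{m+1}$ be the open box obtained by moving every face of $B_\nu$ outward by $2^{-|\nu|-3}$. Continuity of $H$ gives

$$\operatorname{diam}O_{\beta|i}\to0\quad\text{as }i\to\infty,\qquad\text{for each }\beta\in E. \tag{3}$$

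**The weight.** Enumerate the nodes so that each follows its prefixes. We assign them distinct indices $j(\nu)\in J$ with $j(\nu)\ge j_*$, and put

$$\Phi_\emptyset=\mathrm{id}_{[0,1]},\qquad\Phi_\nu=\psi_{j(\nu)}\circ\Phi_{\nu^-}.$$

When $\nu$ is reached, $\Phi_{\nu^-}$ is already defined, continuous and strictly monotone. Applying it to the last coordinate of $B_\nu$ and $O_\nu$ gives a compact box $B'_\nu$ inside an open box $O'_\nu\subset(0,1)^{m+1}$.

Choose an open box $\prod_i(d_{2i-1},d_{2i})$ that contains $B'_\nu$ and has closure in $O'_\nu$. Then choose an unused $j=j(\nu)$ so large that:

- both inclusions survive changes of at most $2\pi(K+1)2^{-j}$ in the endpoints;
- $8\max A_j$ is less than the last coordinate of every point of $B'_\nu$.

Set $d_{j,l}=d_l$. For indices $j\in J$ that are never assigned, set $d_{j,l}=-1$. Take $\theta$ from Lemma 9(3). For $a\in A_{j(\nu)}$ we then have

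$$X\in B'_\nu\ \Longrightarrow\ R(a)=\rho(a)>0\ \Longrightarrow\ X\in O'_\nu. \tag{4}$$

For large unassigned $j\in J$, test (T3) fails on $A_j$ because $D_1<0$ there.

**A chain exists.** Fix $x$. Let $\beta=H^{-1}(\sigma(x),f(x))$ and $a_i=\Phi_{\beta|i}(f(x))$, so that $a_0=f(x)$. For $i\ge1$ and $\nu=\beta|i$, we have $a_i\in A_{j(\nu)}$, $\rho(a_i)=a_{i-1}$ and $(\sigma(x),a_{i-1})\in B'_\nu$. By (4), $R(a_i)=a_{i-1}$.

**Every chain is a tail of it.** Let $(\gamma_i)$ be a chain. Then $\gamma_i\to0$, and for $i\ge1$ all tests hold at $\gamma_i$ and $\gamma_i<\frac18$. Lemma 9(1)–(2) and the failure of (T3) at unassigned indices give $i_0\ge1$ and nodes $\nu_i$ with $\gamma_i\in A_{j(\nu_i)}$ for $i\ge i_0$. By (4), there are numbers $\eta_i$ such that

$$(\sigma(x),\eta_i)\in O_{\nu_i},\qquad\gamma_{i-1}=\Phi_{\nu_i^-}(\eta_i),\qquad\gamma_i=\psi_{j(\nu_i)}(\gamma_{i-1})=\Phi_{\nu_i}(\eta_i).$$

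Let $i>i_0$. Since $\gamma_{i-1}<\frac18<\eta_i$, the sequence $\nu_i^-$ is nonempty, and so $\gamma_{i-1}\in A_{j(\nu_i^-)}$. The sets $A_j$ are disjoint, so $\nu_{i-1}=\nu_i^-$. Injectivity of $\Phi_{\nu_{i-1}}$ then gives $\eta_{i-1}=\eta_i$.

Thus the $\eta_i$ have a common value $\eta$, and the $\nu_i$ are successive prefixes of a sequence $\beta'$. This sequence lies in $E$ because $E$ is closed. Each $O_{\nu_i}$ contains both $H(\beta')$ and $(\sigma(x),\eta)$, so these points are equal by (3). Since $H(\beta')\in\Gamma$, we get $\eta=f(x)$. Injectivity of $H$ gives $\beta'=\beta$.

Consequently $\gamma_i=a_{i+e}$ for a fixed integer $e$ and all large $i$. Applying $R$ repeatedly extends this identity to all $i\ge\max(0,-e)$. If $e<0$, then $\frac14\le a_0=\gamma_{-e}<\frac18$, which is impossible. Hence $(\gamma_i)$ is a tail of $(a_i)$, and $R$ selects $f(x)$ at $(\theta,x)$. ∎
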